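\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uu}{\mathbf{u}}

\title{\bf An Optimal-Order Relaxation Time Comparison of the Curveball and
Switch Chains on Binary Matrices with Fixed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Curveball chain and the switch chain of Kannan, Tetali and Vempala both
sample $m\times n$ binary matrices with given row and column sums. Carstens and
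Kleer showed that the ratio of their relaxation times is $O(r_{\max}^2/n^2)$,
where $r_{\max}$ is the largest row sum. For arbitrary marginals, without
forbidden entries, we improve this to $O(r_{\max}/n^2)$, which is best possible
up to the constant. In this setting the Curveball chain therefore always relaxes
faster by a factor of order at least $n$. We also sharpen the comparison with
the edge-switch chain. The corresponding inequality between Dirichlet forms is
false, and the proof instead studies the slowest eigenfunction of the Curveball
chain.
\end{abstract}

\section{Introduction}
Let $\Omega$ be the set of all $m\times n$ binary matrices with row sums
$r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. Sampling uniformly from
$\Omega$, or equivalently sampling a bipartite graph with given degrees, is
usually done with one of two Markov chains.

The \emph{switch chain} of Kannan, Tetali and Vempala (KTV) \cite{KTV} picks two
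rows and two columns at random. If they span one of the submatrices
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
it substitutes the other one. The \emph{Curveball chain} \cite{Verhelst,Strona}
picks two rows at random and performs a \emph{trade}: within these two rows, it
permutes uniformly at random the columns in which they differ.

How many steps of the switch chain is one trade worth? Let $\lambda_*^c$ and
$\lambda_*^s$ be the largest absolute values of a non-trivial eigenvalue of the
Curveball and switch chains. Carstens and Kleer \cite[Theorem 1]{CK} proved that
the relaxation times satisfy
\begin{equation}\label{eq:CK}
\frac{2}{n(n-1)}\ \le\ \frac{(1-\lambda_*^c)^{-1}}{(1-\lambda_*^s)^{-1}}\ \le\
\min\Big\{1,\frac{(2r_{\max}+1)^2}{2n(n-1)}\Big\}.
\end{equation}
If a single row sum is of order $n$, this guarantees only a constant speed-up.
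Our main result makes the dependence on $r_{\max}$ linear. Let $D$ be the
largest Hamming distance between two rows of a matrix in $\Omega$, so that
\[
D\le\min\{n,\ 2r_{\max},\ 2(n-r_{\min})\}.
\]

\begin{theorem}[Relaxation time comparison]\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge2$, $n\ge3$ and all
marginals with $|\Omega|\ge2$ (and no forbidden entries),
\[
\frac{4}{n(n-1)}\,(1-\lambda_*^s)^{-1}\ \le\ (1-\lambda_*^c)^{-1}\ \le\
\frac{C\,D}{n(n-1)}\,(1-\lambda_*^s)^{-1}.
\]
\end{theorem}

The new statement is the upper bound. It gains a factor of order $r_{\max}$ over
\eqref{eq:CK}, and it is attained up to the constant for all $m$, $n$ and
$1\le r_{\max}\le n/2$ (Example \ref{ex:sharp}). The lower bound is elementary
and appears in \cite[Lemma 3.1]{FQW}. We do not optimize $C$. The bounds
\eqref{eq:CK} extend to matrices with forbidden entries, whereas we do not treat
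that setting.

\subsection{Related work}
Rapid mixing of the switch chain for all marginals was conjectured in
\cite{KTV}. It was first obtained for special classes, such as half-regular
marginals \cite{MES}, and Tikhomirov and Youssef \cite{TY} found the order of
the relaxation time for sparse regular marginals. Fu, Qin and Wang \cite{FQW}
recently proved the conjecture by showing that
$(1-\lambda_*^c)^{-1}\le\binom m2$. This settles the worst case of both chains.
For given marginals they can be much faster, and to our knowledge \eqref{eq:CK}
has remained the best general upper bound on the ratio.

The proof of \eqref{eq:CK} views the Curveball chain as a heat-bath chain in the
sense of \cite{DGU}, and compares the two chains on Johnson graphs. That method
cannot give Theorem \ref{thm:main}. On the Johnson graph $J(2r,r)$ the largest
Laplacian eigenvalue is $r(r+1)$, so any comparison of Dirichlet forms loses a
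factor of order $r^2$.

We use the Johnson graph decomposition of \cite{CK}. The reduction to triples of
rows is Caputo's \cite{Caputo}, and was applied to binary matrices in
\cite{FQW}. From \cite{FQW} we also take the encoding of three-row matrices, the
separate treatment of functions of the counts, and the use of Lipschitz
contraction for such functions. Commuting a gradient with the dynamics is the
idea of the Bochner method; see \cite{BCDP}. Section \ref{sec:two} uses the cut
values of Ryser's structure matrix \cite{Ryser60}, the theory of stable
polynomials \cite{BB,BBL}, and a flow argument in the spirit of \cite{Sinclair}.
The new ingredients are Propositions \ref{prop:three} and \ref{prop:two} and the
way they are combined.

\section{General framework}
Probabilities, norms and inner products refer to the uniform distribution unless
stated otherwise. We write $a\lesssim b$ for $a\le Cb$, where $C$ always denotes
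a positive absolute constant that may change from line to line. Row $i$ of a
matrix $A$ is identified with the set $A_i$ of columns in which it has a one.

Let $e=\{i,j\}$ be a pair of rows. The columns in $A_i\triangle A_j$ are
\emph{active} for $e$, and $p_e\le D$ is their number. The
\emph{$e$-neighborhood} of $A$ consists of the matrices in $\Omega$ that agree
with $A$ outside these two rows. Let $E_e$ be the operator that averages over
$e$-neighborhoods, and put
\[
h_e=I-E_e,\qquad L_ef(A)=\sum_{A'}\big(f(A)-f(A')\big),\qquad V_e=L_e-p_eh_e,
\]
where $A'$ ranges over the results of one switch on the rows $e$. Let $H$, $L$
and $V$ be the sums of $h_e$, $L_e$ and $V_e$ over all pairs, and write
$\En(f)=\ip f{Lf}$. Switches connect $\Omega$ \cite{Ryser57}, so the kernels of
$H$ and $L$ consist of the constants. Let $\gamma_H$ and $\gamma_L$ be their
smallest positive eigenvalues.

\begin{theorem}\label{thm:gap}
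For all marginals with $|\Omega|\ge2$ we have
$2\gamma_H\le\gamma_L\lesssim D\gamma_H$.
\end{theorem}

Since $L\preceq DH+V$, we need to bound $\ip f{Vf}$ for the slowest
eigenfunction $f$ of $H$. The idea is that the part of $f$ seen by $V_e$ is
damped by every third row that interacts with the pair $e$. For $e=\{1,2\}$ and
$j\notin e$ we measure this interaction by
\[
K_e^j=\min\Big\{1,\ \frac{|A_j\setminus(A_1\cap A_2)|}{p_e},\
\frac{|(A_1\cup A_2)\setminus A_j|}{p_e}\Big\}\quad\text{if }p_e\ge5,
\]
and $K_e^j=0$ if $p_e\le4$. Other pairs are treated alike. The function
$K_e=\sum_{j\notin e}K_e^j$ is constant on $e$-neighborhoods. The next two
propositions are proved in Sections \ref{sec:three} and \ref{sec:two}.

\begin{proposition}\label{prop:three}
There are absolute constants $C_1,C_2>0$ with the following property. If $m=3$,
if $D$ is any upper bound on the $p_e$, and if $\E f=0$, then
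\[
\sum_e\ip f{K_eV_ef}\le C_1\ip{(H-I)f}{Vf+C_2Df}.
\]
\end{proposition}

\begin{proposition}\label{prop:two}
Let $e=\{1,2\}$. Let $\Omega_0\subseteq\Omega$ be a non-empty set obtained by
prescribing $A_1$ and $A_2$, where $p_e\ge5$ and neither row contains the other.
Then every function $\psi$ on $\Omega_0$ satisfies
\[
\frac{\gamma_L}{D}\|\psi\|^2\lesssim
\|\psi\|^2+\sum_{e'\cap e=\emptyset}\|h_{e'}\psi\|^2+\ip\psi{K_e\psi}.
\]
Here $\gamma_L$ and $D$ are those of $\Omega$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Section \ref{sec:johnson} we have $L_e\succeq2h_e$ and $V_e\succeq0$, and
$V_e\preceq2h_e$ wherever $p_e\le4$. The first fact gives the lower bound.

Let $Hf=\gamma_Hf$ with $\|f\|=1$. Put $G_e=V_e+C_2Dh_e$, $G=\sum_eG_e$ and
$\psi_e=1_{\{p_e\ge5\}}V_e^{1/2}f$. For a triple $\mathcal T$ of rows, let
$H_{\mathcal T}$ and $G_{\mathcal T}$ be the sums of $h_e$ and $G_e$ over
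$e\subset\mathcal T$. Two distinct intersecting pairs lie in exactly one triple,
so
\[
\ip{Hf}{Gf}=\sum_e\ip f{G_ef}+\sum_e\sum_{e'\cap e=\emptyset}\ip{h_{e'}f}{G_ef}
+\sum_{\mathcal T}\ip{(H_{\mathcal T}-I)f}{G_{\mathcal T}f}.
\]
Operators on disjoint pairs commute, so each term of the middle sum is at least
$\|h_{e'}\psi_e\|^2$. In the last sum, condition on the rows outside
$\mathcal T$. Subtracting the conditional mean of $f$ does not change the term,
so Proposition \ref{prop:three} applies. Hence
\[
\sum_e\Big(\|\psi_e\|^2+\sum_{e'\cap e=\emptyset}\|h_{e'}\psi_e\|^2
+\ip{\psi_e}{K_e\psi_e}\Big)\lesssim\ip{Hf}{Gf}=\gamma_H\ip f{Gf}.
\]
The function $\psi_e$ vanishes if $p_e\le4$ or if one row of $e$ contains the
other. We may therefore apply Proposition \ref{prop:two} conditionally on the
rows $e$. With $\Psi=\sum_e\|\psi_e\|^2$ we have $\ip f{Vf}\le\Psi+2\gamma_H$,
and we obtain
\[
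\frac{\gamma_L}D\,\Psi\lesssim\gamma_H(\Psi+D\gamma_H).
\]
If $\Psi\ge D\gamma_H$, this gives $\gamma_L\lesssim D\gamma_H$. Otherwise
$\gamma_L\le\En(f)\le D\gamma_H+\Psi+2\gamma_H\le3D\gamma_H$.
\end{proof}

\subsection{Johnson graphs}\label{sec:johnson}
The switches on an $e$-neighborhood form a Johnson graph $J(p,u)$ with $p=p_e$,
and $L_e$ is its Laplacian \cite{CK}. Equivalently, $L_e$ is the sum of $I-\tau$
over all transpositions $\tau$ of two active columns, acting within the rows
$e$. The following facts are standard \cite{DS87,Filmus}. The eigenvalues are
$d(p+1-d)$ for $0\le d\le\min\{u,p-u\}$, with multiplicities
$\binom pd-\binom p{d-1}$. The eigenspaces are pairwise inequivalent irreducible
representations of the symmetric group. Those of index at most $d$ span the
polynomials of degree at most $d$ in the entries.

Let $\Pi_e^d$ be the projection on the eigenspace of index $d$. For $d\ge1$ the
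operator $V_e$ acts there as $(d-1)(p-d)$. Thus $0\preceq V_e\preceq L_e$, and
$V_e$ annihilates polynomials of degree at most one.

On a neighborhood with more than one element and active columns $k,l$, let
$\mathcal O_{kl}$ be the event that these two columns differ on the rows $e$.
Define
\[
\varepsilon_e^{kl}(f)=\Prob(\mathcal O_{kl})\big(\E[f\mid\mathcal O_{kl}]-\E f\big)^2,
\]
computed within the neighborhood. In all other cases put
$\varepsilon_e^{kl}(f)=0$.

\begin{lemma}\label{lem:slice}
On every $e$-neighborhood,
$\sum_{k<l}\varepsilon_e^{kl}(f)\le\frac{p_e}2\|\Pi_e^1f\|^2+3\|\Pi_e^2f\|^2$.
\end{lemma}
\begin{proof}
The left side equals
$\sum_{k<l}\Cov(f,1_{\mathcal O_{kl}})^2/\Prob(\mathcal O_{kl})$. This positive
semidefinite form is invariant under permutations, is supported on the
eigenspaces of index $1$ and $2$, and has trace at most $\binom p2$. It is thus a
scalar on each of these eigenspaces. Their dimensions are $p-1$ and $p(p-3)/2$,
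and the second occurs only if $p\ge4$.
\end{proof}

\subsection{Two probabilistic facts}
From $(\E g)^2\le2g^2+2(g-\E g)^2$ we get, for every event $\mathcal B$,
\begin{equation}\label{eq:event}
\Prob(\mathcal B)\,\E g^2\le3\Var g+2\E[g^21_{\mathcal B}].
\end{equation}

A polynomial is \emph{stable} if it has no zero with all variables in the open
upper half-plane. The elementary symmetric polynomials $\mathrm e_r$ are stable.
Products, derivatives, positive rescalings of the variables and multi-affine
parts of stable polynomials are stable or zero \cite{BB}. Binary random
variables with a stable generating polynomial have pairwise non-positive
covariances \cite{BBL}.

\begin{lemma}\label{lem:neg}
Two distinct entries in the same row, or in the same column, of a uniform matrix
in $\Omega$ have non-positive covariance.
\end{lemma}
\begin{proof}
Apply $\prod_k\partial_k^{c_k}$ to
$x_1\cdots x_n\prod_{j\ne i}\mathrm e_{r_j}(x)$, take the multi-affine part, and
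replace $x_k$ by $x_k/(c_k+1)$. The coefficient of $\prod_{k\in Z}x_k$ in the
result is $\prod_kc_k!$ times the number of matrices whose row $i$ has zero set
$Z$. This proves the claim for rows. For columns, transpose.
\end{proof}

\section{Binary matrices with three rows}\label{sec:three}
In this section we prove Proposition \ref{prop:three}. Discard the columns with
sum $0$ or $3$. Let $X$ and $Y$ be the sets of columns with sum $1$ and $2$; we
call these the two \emph{types}. The \emph{position} $\sigma_k$ of a column is
the row of its only one if $k\in X$, and of its only zero if $k\in Y$. Column
$k$ is active for $e$ exactly when $\sigma_k\in e$. So $N=|X|+|Y|$ satisfies
$2N=\sum_ep_e\le3D$. Let $x_i$ and $y_i$ count the columns of each type at
position $i$. The row sums prescribe the differences $x_i-y_i$.

Let $P_i$ be conditional expectation given row $i$, so that $P_1=E_{23}$, and put
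\[
S=H-I=2I-P_1-P_2-P_3,\qquad Q(f)=\ip{Sf}f.
\]
Let $L^{kl}$ be the part of $L$ coming from switches on columns $k$ and $l$. If
these have the same type, then $L^{kl}=I-\tau_{kl}$, where $\tau_{kl}$ exchanges
the two columns and commutes with $S$. If they have different types, a switch is
possible only when $\sigma_k=\sigma_l$, and it moves both columns to either of
the other two positions.

\begin{lemma}\label{lem:mixed}
For $k\in X$, $l\in Y$ and every $f$,
\[
\ip{Sf}{L^{kl}f}\ge\tfrac14\ip f{L^{kl}f}-\tfrac32\sum_e\E\,\varepsilon_e^{kl}(f).
\]
\end{lemma}
\begin{proof}
Let $\eta$ range over the configurations of the other columns that have the
prescribed differences $x_i-y_i$. Give each of them mass $1/|\Omega|$, and let
$P_i'$ average over the configurations with the same row $i$. Let $\eta^i$ be
the matrix obtained by putting $k$ and $l$ at position $i$, and set
\[
\partial_if(\eta)=f(\eta^i)-\tfrac12\sum_{j\ne i}f(\eta^j).
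\]
Then $\sum_i\|\partial_if\|^2=\frac34\ip f{L^{kl}f}$. Since
$P_1f(\eta^2)=P_1f(\eta^3)$, we also have
$\ip{P_1f}{L^{kl}f}=2\ip{\partial_1P_1f}{\partial_1f}$.

Let $\xi$ run over the configurations with the same first row as $\eta$. The
matrices $\xi^1$ form the $23$-neighborhood of $\eta^1$. The matrices
$\xi^2,\xi^3$ form the event $\mathcal O_{kl}$ in the $23$-neighborhood of
$\eta^2$. Hence
\[
\partial_1P_1f=P_1'\partial_1f+a_1,\qquad
\|a_1\|^2=\tfrac12\E\,\varepsilon_{23}^{kl}(f),
\]
where $a_1=\E[f\mid\mathcal O_{kl}]-\E f$ is computed in the latter
neighborhood. It follows that
\[
\ip{P_1f}{L^{kl}f}\le2\|\partial_1f\|^2+2\|a_1\|\|\partial_1f\|
\le\tfrac73\|\partial_1f\|^2+3\|a_1\|^2.
\]
Sum over the three rows and use $2-\frac73\cdot\frac34=\frac14$.
\end{proof}

The quadratic forms in Proposition \ref{prop:three} are invariant under
permutations of $X$ and of $Y$. If the proposition failed, the difference of its
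two sides would have an invariant eigenspace with a negative eigenvalue. Either
every permutation fixes this space pointwise, or applying some $I-\tau_{kl}$
produces a non-zero $f$ in it with $\tau_{kl}f=-f$. So it suffices to prove
\begin{equation}\label{eq:goal}
Q(f)\ge0\quad\text{and}\quad
\ip{Sf}{Vf}\ge\frac1C\sum_e\ip f{K_eV_ef}-CD\,Q(f)
\end{equation}
for \emph{antisymmetric} functions of this kind, and for \emph{symmetric}
(permutation-invariant) functions of mean zero.

\subsection{Antisymmetric functions}
Let $k,l$ have the same type and let $\tau_{kl}f=-f$. Let $U_e$ be the event that
both $k$ and $l$ are active for $e$. It is a union of $e$-neighborhoods, on which
$E_ef=0$. Since $f$ vanishes when $\sigma_k=\sigma_l$, we have
$f=\sum_e1_{U_e}f$. Therefore
\begin{equation}\label{eq:Q}
Sf=\sum_e1_{U_e^c}h_ef,\qquad Q(f)=\sum_e\|1_{U_e^c}h_ef\|^2,\qquad
\|Sf\|^2\le3Q(f).
\end{equation}

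\emph{Step 1: removing columns $k$ and $l$.} Let $L_e'$ be the part of $L_e$ that
uses neither $k$ nor $l$. Split it by column types as
$L_e'=L_e^{XX}+L_e^{YY}+L_e^{XY}$.

Consider a neighborhood in $U_e$ and a third active column $t$. The
transpositions within the rows $e$ satisfy $\tau_{kt}f+\tau_{lt}f=f$, as one
checks from antisymmetry and the fact that two of the three columns agree on
$e$. Thus $(L_e-L_e')f=2f+(p_e-2)f$, which means that $V_ef=L_e'f$ on $U_e$.

Outside $U_e$, the operator $L_e-L_e'$ consists of at most $p_e$ terms $I-\tau$.
So $-Dh_e\preceq V_e-L_e'\preceq Dh_e$ there. By \eqref{eq:Q}, replacing each
$V_e$ by $L_e'$ changes both sides of \eqref{eq:goal} by $O(D\,Q(f))$. We make
this replacement.

\emph{Step 2: columns of different types.} If $k',l'\notin\{k,l\}$, then
$\varepsilon_e^{k'l'}(f)=0$ on $U_e$ by antisymmetry. Lemmas \ref{lem:slice} and
\ref{lem:mixed}, together with \eqref{eq:Q}, give
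\begin{equation}\label{eq:XY}
\sum_e\ip{Sf}{L_e^{XY}f}\ge\tfrac14\sum_e\ip f{L_e^{XY}f}-CD\,Q(f).
\end{equation}

\emph{Step 3: the remaining weights.} Take $e=\{1,2\}$ and $p=p_e\ge5$. Let $y$
be the number of active columns in $Y$, and $y'$ the number of those outside
$\{k,l\}$. Then $K_e\le\min\{1,(x_3+y)/p\}$. Call the neighborhood
\emph{exceptional} if $x_3=y'=0<y$. Put $w_e^X=1$ on exceptional neighborhoods
and $w_e^X=x_3/|X|$ on all others (with $0/0=0$).

For active $a,b\in X\setminus\{k,l\}$ and $t\in Y\setminus\{k,l\}$, the identity
$\tau_{ab}=\tau_{at}\tau_{bt}\tau_{at}$ gives
$I-\tau_{ab}\preceq6(I-\tau_{at})+3(I-\tau_{bt})$. Summing yields
$y'L_e^{XX}\preceq6pL_e^{XY}$. On non-exceptional neighborhoods we have
$x_3+y\le3(x_3+y')$ and $\min\{1,x_3/p\}\le2x_3/|X|$. So in all cases
$K_eL_e^{XX}\preceq C(L_e^{XY}+w_e^XL_e^{XX})$. Defining $w_e^Y$ by exchanging
the types, we obtain
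\begin{equation}\label{eq:weights}
K_eL_e'\preceq C\big(L_e^{XY}+w_e^XL_e^{XX}+w_e^YL_e^{YY}\big).
\end{equation}

\emph{Step 4: columns of the same type.} Fix distinct
$k',l'\in X\setminus\{k,l\}$; the case of $Y$ is identical. Put
$g=(f-\tau_{k'l'}f)/2$, and let $U_e'$ be the event that $k'$ and $l'$ are both
active for $e$. This pair of columns contributes $2Q(g)$ to
$\sum_e\ip{Sf}{L_e^{XX}f}$, and $2\E[w_e^X1_{U_e'}g^2]$ to
$\ip f{w_e^XL_e^{XX}f}$. By \eqref{eq:XY} and \eqref{eq:weights}, it remains to
show that
\begin{equation}\label{eq:same}
\E[w_e^X1_{U_e'}g^2]\lesssim Q(g).
\end{equation}

The function $g$ is antisymmetric in both pairs, so \eqref{eq:Q} holds for $g$.
Let $\mathcal B$ be the event
$\{\sigma_k,\sigma_l\}\ne\{\sigma_{k'},\sigma_{l'}\}$. Since $h_eg=g$ on $U_e'$,
\eqref{eq:Q} gives $\E[g^21_{\mathcal B}]\le Q(g)$. We are left with the matrices
in which both pairs occupy the two positions of $e$, say $e=\{1,2\}$. By
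antisymmetry we may assume that $(\sigma_{k'},\sigma_{l'})=(1,2)$.

Consider the matrices with $\{\sigma_k,\sigma_l\}=\{1,2\}$, $\sigma_{l'}=2$ and
$\sigma_{k'}\ne2$. Partition them into classes by permuting the columns of
$X\setminus\{k,l\}$ that have position $1$ or $3$. Each class lies in a
$13$-neighborhood outside $U_{13}$. On a class, $x_3$ is constant, and the event
$\sigma_{k'}=3$ has probability at least $x_3/|X|$ and implies $\mathcal B$.
Applying \eqref{eq:event} on each class bounds the contribution of the weight
$x_3/|X|$ by
\[
3\|1_{U_{13}^c}h_{13}g\|^2+2\E[g^21_{\mathcal B}]\le5Q(g).
\]

Finally, let $A$ be one of the remaining matrices in an exceptional
neighborhood. Then $k,l\in Y$, and at least three columns of $X$ are active.
Choose an active $t\in X\setminus\{k',l'\}$ and let $i\in\{1,2\}$ be its
position. Switch $t$ with the member of $\{k,l\}$ at position $i$, moving both to
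position $3$. The result $A'$ lies in $\mathcal B$. It determines $A$, because
$t$ is its only $X$-column at position $3$. Both matrices lie in one
$i3$-neighborhood outside $U_{i3}$, so
\[
g(A)^2\le3g(A')^2+3\big(h_{i3}g(A)\big)^2+3\big(h_{i3}g(A')\big)^2.
\]
Summing over $A$ completes the proof of \eqref{eq:same}.

\subsection{Symmetric functions}
A symmetric function depends only on the counts $z_i=\min\{x_i,y_i\}$. Put
$\delta_i=|x_i-y_i|$ and order the rows so that
$\delta_1\le\delta_2\le\delta_3$. The sum $F=z_1+z_2+z_3$ is constant, with
$N=2F+\sum_i\delta_i$, and we may assume $F\ge1$. Counting matrices shows that
$z$ has the law
\[
\pi_F(z)\propto\prod_{i=1}^3\frac1{z_i!\,(z_i+\delta_i)!}.
\]
In this subsection and in Appendix \ref{app}, $\{i,j,k\}=\{1,2,3\}$. Let $\eta$
have law $\pi_{F-1}$, with expectation $\E'$ and
$P_i'=\E'[\,\cdot\mid\eta_i]$. With $g_i=z_i(z_i+\delta_i)=x_iy_i$ and unit
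vectors $\uu_i$,
\begin{equation}\label{eq:shift}
\pi_F(z)\,g_i=\beta\,\pi_{F-1}(z-\uu_i),
\end{equation}
where $\beta=\E g_i$ does not depend on $i$. Put
\[
\nabla_{ij}f(\eta)=f(\eta+\uu_i)-f(\eta+\uu_j),\qquad\|a\|_\beta^2=\beta\,\E'a^2.
\]
For a function of $z_i$ alone, put $\nabla\phi=\phi(\eta_i+1)-\phi(\eta_i)$.
Then
\begin{equation}\label{eq:grad}
\En(f)=\sum_{i<j}\|\nabla_{ij}f\|_\beta^2,\qquad
\ip f{p_{ij}\Pi^1_{ij}f}=\|P_k'\nabla_{ij}f\|_\beta^2.
\end{equation}
The first identity holds because exactly $g_i$ switches lead from $z$ to
$z-\uu_i+\uu_j$. For the second, note that on an $ij$-neighborhood $\Pi^1_{ij}f$
is a multiple of $h_{ij}z_i$. So $p_{ij}\|\Pi^1_{ij}f\|^2$ equals
$\ip f{L_{ij}z_i}^2/\ip{z_i}{L_{ij}z_i}$ there (with $0/0=0$), and
$\nabla_{ij}z_i=1$.

The next lemma is proved in Appendix \ref{app}. Put $\nu_i=\delta_i+F$.

\begin{lemma}\label{lem:count}
The following statements hold for functions of the counts.
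\begin{enumerate}
\item[(a)] There are functions $\theta_{ij}(\eta)\ge0$ with
$\theta_{ij}+\theta_{ik}=1$ and $P_i'\theta_{ij}\le2\nu_k/\nu_j$ such that
$\nabla P_if=P_i'[\theta_{ij}\nabla_{ij}f+\theta_{ik}\nabla_{ik}f]$.
\item[(b)] On functions of mean zero, $\|P_1P_3\|^2\le6\nu_2/N$, and both
$\|P_2P_3\|^2$ and $\|P_2'P_3'\|^2$ are at most $\varrho^2:=12\nu_1^2/(\nu_2N)$.
\item[(c)] If $\E f=0$, then $\nu_1\|f\|^2\lesssim NQ(f)$.
\end{enumerate}
\end{lemma}

Let $f$ be symmetric with mean zero, and write $Q=Q(f)$. By (c), $Q\ge0$ and
$\|Sf\|^2\le2Q$. Since $K_e\le1$, it suffices to prove
\begin{equation}\label{eq:symgoal}
\ip{Sf}{Vf}\ge\tfrac1{16}\ip f{Vf}-CNQ.
\end{equation}
We will find a number $\mu$ such that $\tilde f=f-\mu z_1$ satisfies
\begin{equation}\label{eq:tilde}
\ip{S\tilde f}{L\tilde f}\ge\tfrac18\En(\tilde f)-CNQ,\qquad
\mu^2\En(Sz_1)\lesssim NQ.
\end{equation}
To see that this is enough, put $W=\sum_ep_eh_e$. Since $Vz_1=0$,
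\[
\ip{Sf}{Vf}=\ip{S\tilde f}{L\tilde f}+\mu\ip{Sz_1}{L\tilde f}-\ip{Sf}{W\tilde f}.
\]
We have $\|W\tilde f\|^2\le3N\En(\tilde f)$. By Cauchy--Schwarz, the last two
terms are therefore $O\big((NQ\,\En(\tilde f))^{1/2}\big)$. As
$\En(\tilde f)\ge\ip{\tilde f}{V\tilde f}=\ip f{Vf}$, we get \eqref{eq:symgoal}.

Only switches on columns of different types change $\tilde f$. Moreover
$\Pi^2_e\tilde f=\Pi_e^2f$ and $\|f\|^2\lesssim NQ$. So Lemmas \ref{lem:slice}
and \ref{lem:mixed} give, for any $\mu$,
\begin{equation}\label{eq:boch}
\ip{S\tilde f}{L\tilde f}\ge\tfrac14\En(\tilde f)
-C\sum_{i<j}\|P_k'\nabla_{ij}\tilde f\|_\beta^2-CNQ.
\end{equation}
Let $\epsilon_0>0$ be a small absolute constant, determined in Case 2.

\emph{Case 1: $\nu_1\ge\epsilon_0N$.} Take $\mu=0$. By \eqref{eq:grad} and (c),
the sum in \eqref{eq:boch} is at most $3N\|f\|^2\lesssim NQ$, which gives
\eqref{eq:tilde}.

\emph{Case 2: $\nu_1<\epsilon_0N$.} Put $R=f-P_2f-P_3f$, so that
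$Sf=h_{23}f+R$. By (b),
\[
\ip fR=\|f-P_2f\|^2-\|P_3f\|^2\ge\|P_3f-P_3P_2f\|^2-\|P_3f\|^2
\ge-2\varrho\|P_3f\|\|f\|,
\]
and $\|P_3f\|\le\|h_{23}f\|+(6\nu_2/N)^{1/2}\|f\|$. Hence
$Q\ge\frac12\|h_{23}f\|^2-C\frac{\nu_1}N\|f\|^2$. Using (c) and $R=Sf-h_{23}f$,
we conclude that
\begin{equation}\label{eq:R}
\|h_{23}f\|^2+\|R\|^2\lesssim Q.
\end{equation}

Take $\mu=\E'\nabla_{12}f$. Since $p_{12}\le2\nu_2$, \eqref{eq:grad} gives
$\beta\mu^2\le2\nu_2\|f\|^2$, and so
$\En(f)\lesssim\En(\tilde f)+\nu_2\|f\|^2$. We bound the three terms of the sum
in \eqref{eq:boch}. First, $\nabla_{23}\tilde f=\nabla_{23}f$, and
\[
\|P_1'\nabla_{23}f\|_\beta^2\le N\|h_{23}f\|^2\lesssim NQ.
\]
Next, $\nabla_{12}f=\nabla_{12}R-\nabla P_2f$. Here $\nabla P_2f$ depends only
on $\eta_2$, and $\|\nabla P_2f\|_\beta^2\le\En(f)$ by (a). The function
$\nabla_{12}\tilde f$ is $\nabla_{12}f$ minus its mean. By \eqref{eq:grad},
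\eqref{eq:R}, (b) and (c),
\[
\|P_3'\nabla_{12}\tilde f\|_\beta^2\le2N\|R\|^2+2\varrho^2\En(f)
\lesssim NQ+\frac{\nu_1}N\En(\tilde f).
\]
The same argument bounds $P_2'\nabla_{13}\tilde f$ minus its mean. That mean is
$\E'\nabla_{23}f$, which is covered by the first bound. For small $\epsilon_0$,
the first inequality in \eqref{eq:tilde} follows.

Finally, $Sz_1=P_2z_3+P_3z_2-F$. By (a), both $|\nabla P_2z_3|$ and
$|\nabla P_3z_2|$ are at most $2\nu_1/\nu_2$. Thus
\[
\mu^2\En(Sz_1)\lesssim\beta\mu^2\nu_1^2/\nu_2^2\lesssim\nu_1\|f\|^2\lesssim NQ.
\]
This proves \eqref{eq:tilde}, and with it Proposition \ref{prop:three}.\qed

\section{Binary matrices with two prescribed rows}\label{sec:two}
In this section we prove Proposition \ref{prop:two}. The function $K_e$ may be
small at some matrices. We first use test functions for $L$ to show that the
marginals then leave a lot of slack. We then use this slack to route a flow away
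from those matrices. The notation of Section \ref{sec:three} is no longer in
force.

Put $\kappa=\gamma_L/(1000D)$. We may assume $\kappa\ge400$, since otherwise the
proposition is trivial. We may also assume $r_1\ge r_2$. From the prescribed
rows define
\[
B=A_1\cap A_2,\qquad M=A_1\triangle A_2,\qquad
O=\{1,\dots,n\}\setminus(A_1\cup A_2),\qquad p=|M|.
\]
These sets now stay fixed, even when $A$ ranges over all of $\Omega$.

Divide the rows into \emph{upper} rows, of sum at least $|B|+p/2$, and
\emph{lower} rows, of sum at most $|B|+p/2$, with row $1$ upper and row $2$
lower. A \emph{defect} is a one of a lower row outside $B$, or a zero of an upper
row outside $O$. Let $\zeta_j$ be the number of defects in row $j$. For a column
$k$, let $z_k^+$ count its ones in lower rows and $z_k^-$ its zeros in upper
rows. The difference $d_k=z_k^+-z_k^-$ is determined by $c_k$.

Complementing all entries and exchanging rows $1$ and $2$ interchanges $B$ with
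$O$, upper with lower, and $z^+$ with $z^-$. So each statement below has a
\emph{mirror} version.

For every set $J$ of columns, the number
\[
\sum_{k\in J}z_k^-+\sum_{k\notin J}z_k^+=\sum_{j\text{ lower}}r_j-\sum_{k\in J}d_k
\]
is constant on $\Omega$. Let $T$ be the sum of its values for $J=B$ and
$J=B\cup M$. Then $T$ counts each defect once or twice and nothing else, so
\begin{equation}\label{eq:T}
T/2\le\sum_j\zeta_j\le T\qquad\text{on all of }\Omega.
\end{equation}

Put $\Phi=\sum_{j\ge3}\min\{1,\zeta_j/p\}$. A lower row has at least $p/2$ zeros
in $B\cup M$, and an upper row has at least $p/2$ ones outside $B$. Hence
$\Phi\le2K_e$ on $\Omega_0$. Call $A\in\Omega_0$ \emph{bad} if
$\Phi(A)<\kappa/400$. If no matrix is bad, the proposition follows at once. So we
assume that a bad matrix exists.

\subsection{Test functions for the switch chain}
In this subsection probabilities refer to $\Omega$. Fix a row $i$. Let $\Gamma$
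be either empty or a single column of $M$. Condition on the entries in $\Gamma$
and delete $\Gamma$; the remaining matrix is uniform given its marginals. In that
matrix put
\[
\theta_j=\frac{|A_j\setminus A_i|}{|A_i\triangle A_j|}\qquad
\text{for lower rows }j\ne i,
\]
with $0/0=0$. This number is constant on each $ij$-neighborhood, where it is the
probability that a given active column belongs to $A_j$. Call row $i$
\emph{slow} if $\E\sum_j\theta_j\le5\kappa$ for every such $\Gamma$ and every
conditioning.

Call an $ij$-neighborhood \emph{$s$-large} if $|(A_i\cup A_j)\setminus B|\ge s$
in the remaining matrix. There the average of $\zeta_j$ is at least $s\theta_j$.
By \eqref{eq:T},
\begin{equation}\label{eq:large}
\sum_j\E\big[\theta_j1_{\{s\text{-large}\}}\big]\le T/s.
\end{equation}

\begin{lemma}\label{lem:entry}
If row $i$ is slow and $r_i\ge r_2$, then for every $k\in M$,
\[
\E[z_k^+(1-A_{ik})]\le5\kappa,\qquad
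\Prob(A_{ik}=0)\le\frac{6\kappa+\E z_k^-}{1000\kappa}.
\]
\end{lemma}
\begin{proof}
With $\Gamma=\emptyset$ we have $\Prob(k\in A_j\setminus A_i)\le\E\theta_j$,
which gives the first bound.

Put $a=\Prob(A_{ik}=1)$. Some matrix has $A_{2k}=1$. If it has $A_{ik}=0$, then a
switch on rows $2$ and $i$ changes this entry, because $r_i\ge r_2$. So $a>0$.
Testing with the function $A_{ik}$ gives
\[
\gamma_L\,a(1-a)\le\En(A_{ik})=\sum_{j\ne i}\E\big[A_{ik}(1-A_{jk})\,|A_j\setminus A_i|\big].
\]
With $\Gamma=\{k\}$ we have $|A_j\setminus A_i|\le D\theta_j$ whenever
$A_{ik}=1$. So the lower rows contribute at most $5\kappa Da$. The upper rows
contribute at most $D\,\E[A_{ik}z_k^-]\le Da(\E z_k^-+1)$, because
$\Cov(A_{ik},z_k^-)=\Cov(A_{ik},z_k^+)\le a$ by Lemma \ref{lem:neg}. Divide by
$\gamma_La$.
\end{proof}

\begin{lemma}\label{lem:slack}
We have $T\ge p\kappa$.
\end{lemma}
\begin{proof}
Suppose that $T<p\kappa$. An upper row has at least $p/2-1\ge p/4$ ones outside
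$B\cup\Gamma$. So every upper row is slow, by \eqref{eq:large} with $s=p/4$. By
\eqref{eq:T} there are two columns $k,l\in M$ that each contain at most $2\kappa$
defects in expectation. By Lemma \ref{lem:entry} and its mirror, each entry of
these columns is a defect with probability at most $1/100$.

Put $\mu^\pm=\E z_k^\pm$, $\mu=\min\{\mu^+,\mu^-\}$ and
$v=\Var z_k^+=\Var z_k^-$. Some matrix has $A_{1k}=0$ and $A_{2k}=1$, so $\mu>0$.
At most $Dz_k^+z_k^-$ switches decrease $z_k^+$. Hence
$\gamma_Lv\le D(\mu^+\mu^-+v)$. To contradict $\gamma_L=1000D\kappa$, it suffices
to prove
\begin{equation}\label{eq:var}
v\ge\frac{\mu^+\mu^-}{512\kappa}.
\end{equation}
This is clear if $v\ge\mu/100$, since $\mu^+\mu^-\le2\kappa\mu$. So let
$v<\mu/100$. Integrality gives $\mu\le\mu^2+v$, hence $\mu>0.99$. By Chebyshev's
inequality, both bounds $z_k^\pm\ge\mu^\pm-\mu/2$ hold outside an event of
probability $0.05$.

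Let $o^+$ and $o^-$ count the lower and the upper rows that have a defect in both
$k$ and $l$. Lemma \ref{lem:neg} gives $\E o^\pm\le\mu^\pm/100$. The Hamming
distance $q$ between the two columns has mean at most $4\kappa$. By Markov's
inequality, with probability at least $1-0.05-2\cdot0.04-0.25>1/2$ we have
\[
z_k^+-o^+\ge\mu^+/4,\qquad z_k^--o^-\ge\mu^-/4,\qquad q\le16\kappa.
\]
Now condition on all columns other than $k$ and $l$. The remaining switches form
a Johnson graph on $q$ rows. On it $z_k^+$ has degree at most one, and exactly
$(z_k^+-o^+)(z_k^--o^-)$ switches decrease it. So the conditional mean of this
product is $q$ times the conditional variance of $z_k^+$. Averaging gives
\eqref{eq:var}.
\end{proof}

From now on let $s=T/\kappa\ge p$. For $l\in B$ and for lower rows $j$, put
\[
\omega_l=\frac1{\max\{d_l,\kappa\}},\qquad b_j=\max\{|B|-r_j,\,s\}.
\]
Write $\omega(J)=\sum_{l\in J}\omega_l$. Let $\omega^*(t)$ be the maximum of
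$\omega(J)$ over $J\subseteq B$ with $|J|\le t$. Fix the least integer $t$ with
$\omega^*(t)\ge4s/\kappa$, and put $t=\infty$ if there is none. As
$\omega_l\le1/\kappa$, we have
\begin{equation}\label{eq:t}
t\ge4s,\qquad\omega^*(t)\le5s/\kappa.
\end{equation}
Call a lower row $j$ \emph{near} if $b_j\le t$, and put
$\Sigma=\sum_{j\text{ near}}1/b_j$.

\begin{lemma}\label{lem:near}
Either $\Sigma$ or its mirror is at least $\kappa/s$.
\end{lemma}
\begin{proof}
We first show that if $\Sigma<\kappa/s$, then each row $i\in\{1,2\}$ is slow.
After deleting $\Gamma$, this row still has at least $|B|$ ones. By
\eqref{eq:large}, the $s$-large neighborhoods contribute at most $\kappa$ to
$\E\sum_j\theta_j$.

On any other neighborhood, the set $Z=B\setminus A_i$ satisfies
$|Z|\le|A_i\setminus B|\le s$. Hence $|A_j\setminus A_i|\le2s$. Also
$|A_i\triangle A_j|\ge|B|-r_j$, and so $\theta_j\le2s/b_j$. The near rows
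therefore contribute at most $2s\Sigma\le2\kappa$.

If some lower rows are not near, then $t<\infty$. Choose $J$ attaining
$\omega^*(t)$. For these rows $\theta_j\le2s/t$. Since
$J\subseteq(A_i\triangle A_j)\cup Z\cup A_j$ and $\omega(Z)\le s/\kappa$,
\begin{equation}\label{eq:far}
\frac{3s}\kappa\,\theta_j\le\theta_j\,\omega\big(J\cap(A_i\triangle A_j)\big)
+\frac{2s}t\,\omega(J\cap A_j).
\end{equation}
The first term on the right is the neighborhood average of
$\omega(J\cap Z\cap A_j)$. For every $J'\subseteq B$, \eqref{eq:T} gives
\[
\sum_{j\text{ lower}}\omega(J'\cap A_j)=\sum_{l\in J'}\omega_l(d_l+z_l^-)\le|J'|+s.
\]
We use this with $J'=Z$ on the event $|Z|\le s$, and with $J'=J$. It shows that
the right sides of \eqref{eq:far}, restricted to neighborhoods that are not
$s$-large, have total expectation at most $2s+\frac{2s}t(t+s)\le6s$. So these
rows contribute at most $2\kappa$, and row $i$ is slow.

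Now suppose that the lemma fails. Then Lemma \ref{lem:entry} and its mirror both
apply to row $1$. A bad matrix has at most $p(\Phi+2)\le p\kappa$ defects in $M$,
so some $k\in M$ has $|d_k|\le\kappa$. The first bound of Lemma \ref{lem:entry}
and its mirror give $\E\min\{z_k^+,z_k^-\}\le10\kappa$, and hence
$\E z_k^\pm\le11\kappa$. The second bound and its mirror then say that both
values of $A_{1k}$ have probability at most $17/1000$, which is impossible.
\end{proof}

\subsection{A flow out of the bad matrices}
By Lemma \ref{lem:near} and symmetry we may assume $\Sigma\ge\kappa/s$. We work
in $\Omega_0$. Let $A$ be bad. Among the rows $j\ge3$, call $j$ \emph{light} if
it is lower and $\zeta_j<p$, and \emph{heavy} if $\zeta_j\ge50s$. At most
$\kappa/400+1\le\kappa/2$ lower rows are not light.

The non-heavy rows $j\ge3$ have at most $50s\Phi\le T/8$ defects in total. Rows
$1$ and $2$ together have at most $p\le T/8$. By \eqref{eq:T},
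\begin{equation}\label{eq:heavy}
\sum_{i\text{ heavy}}\zeta_i\ge T/4.
\end{equation}
For a heavy row $i$, put $u_i=|A_i\cap O|$ and $v_i=|B\setminus A_i|$. Both are
at least $\zeta_i-p\ge\frac{49}{50}\zeta_i\ge49s$. Indeed, for a lower row
$u_i\ge\zeta_i-p$ by definition and $v_i=|B|-r_i+\zeta_i\ge\zeta_i-p/2$. The
case of an upper row is the mirror of this.

For light near rows $j$, let $\alpha_j$ be proportional to $1/b_j$ and
normalized to have sum one. Put $\alpha_j=0$ for all other rows. The sum of
$1/b_j$ over the light near rows is at least $\kappa/(2s)$, so
\begin{equation}\label{eq:alpha}
\alpha_j\le\frac{2s}{\kappa b_j}\le\frac2\kappa.
\end{equation}
Call a column $l\in B$ \emph{uncovered} if $\sum_j\alpha_jA_{jl}<1/2$. A near row
with $\zeta_j\le p$ has at most $b_j+p\le2b_j\le2t$ zeros in $B$. By
\eqref{eq:t}, these zeros have $\omega$-weight at most $10s/\kappa$. Averaging
with the weights $\alpha_j$ gives
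\begin{equation}\label{eq:uncov}
\omega(\text{uncovered columns})\le20s/\kappa.
\end{equation}

A \emph{move} from $A$ is a switch on a heavy row $i$, a light row $j$, a column
$l\in(B\cap A_j)\setminus A_i$ and a column $k\in(O\cap A_i)\setminus A_j$. It
lowers $\zeta_i$ by one and raises $\zeta_j$ by one. Give it the weight
\[
\frac{\zeta_i}{Tu_iv_i}\,w_{jl},\qquad\text{where}\qquad
w_{jl}=\alpha_j+\omega_l1_{\{l\text{ uncovered}\}}\le\frac3\kappa.
\]

\emph{Outgoing weight.} The moves from $A$ on a given pair of rows have total
weight at most $3/\kappa$.

For a lower bound, note that $\sum_{j\text{ light}}A_{jl}w_{jl}\ge1/2$ if $l$ is
not uncovered. The same holds if $l$ is uncovered and $d_l\ge\kappa$, because
then at least $d_l/2$ light rows contain $l$. By \eqref{eq:uncov}, at most $20s$
columns of $B$ remain. Given $i$ and $j$, there are at least $u_i-p$ choices of
$k$. By \eqref{eq:heavy}, the total weight leaving $A$ is at least
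\[
\sum_{i\text{ heavy}}\frac{\zeta_i}{Tu_iv_i}\cdot\frac{(u_i-p)(v_i-20s)}2\ge\frac1{32}.
\]

\emph{Incoming weight.} Fix the target $A'$ and the indices $i,j,k$ of a move.
They determine the numbers $\zeta$, $u_i$, $v_i$ and $\alpha$ of the source,
whatever $l$ is. The column $l$ is a zero of row $j$ of $A'$ in $B$. If
$\alpha_j>0$ there are at most $2b_j$ such columns, so by \eqref{eq:alpha} the
terms $\alpha_j$ sum to at most $4s/\kappa$.

If $l$ is uncovered in the source, then it is also uncovered in $A'$ for the same
weights $\alpha$. All rows in the support of $\alpha$ have at most $p$ defects in
$A'$, so the proof of \eqref{eq:uncov} applies to $A'$. Therefore
$\sum_lw_{jl}\le24s/\kappa$. Since $\zeta_i/(u_iv_i)\le1/(48s)$, the total weight
for fixed $i,j,k$ is at most $1/(\kappa T)\le1/(p\kappa^2)$.

There are at most $\zeta_j(A')\le p$ choices of $k$. So the moves into $A'$ on a
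given pair of rows have total weight at most
$\kappa^{-2}\min\{1,\zeta_j(A')/p\}$. Also $\zeta_i(A')>p$, so there are at most
$\Phi(A')$ choices of $i$. As $\Phi(A')\le\kappa/400+1\le\kappa/200$, the total
weight entering $A'$ is at most $\Phi(A')^2/\kappa^2\le200^{-2}$.

\begin{proof}[Proof of Proposition \ref{prop:two}]
For a move from $A$ to $A'$ on rows $i$ and $j$,
\[
\psi(A)^2\le3\psi(A')^2+3\big(h_{ij}\psi(A)\big)^2+3\big(h_{ij}\psi(A')\big)^2.
\]
Multiply by the weight of the move and sum over all moves. The bounds above give
\[
\frac1{32}\|\psi1_{\rm bad}\|^2\le\frac3{200^2}\|\psi\|^2
+\frac{12}\kappa\sum_{e'\cap e=\emptyset}\|h_{e'}\psi\|^2.
\]
On the other matrices $K_e\ge\kappa/800$, so
$\|\psi1_{\text{not bad}}\|^2\le\frac{800}\kappa\ip\psi{K_e\psi}$. Since
$96/200^2<1/2$, these two inequalities imply the proposition.
\end{proof}

\section{Consequences for the switch chains}
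\subsection{KTV-switch chain}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The two transition matrices are
\[
P_c=I-\binom m2^{-1}H,\qquad P_s=I-\binom m2^{-1}\binom n2^{-1}L.
\]
The first is an average of projections, so its eigenvalues are non-negative. The
same is true of the second when $n\ge3$, as shown in \cite{CK}. Hence the ratio
of the relaxation times is $\binom n2^{-1}\gamma_L/\gamma_H$, and Theorem
\ref{thm:gap} applies.
\end{proof}

\begin{example}\label{ex:sharp}
Let $1\le r\le n/2$. Take two row sums equal to $r$ and $2r$ column sums equal to
$1$, with all other marginals zero. The state space is $J(2r,r)$, so $\gamma_H=1$
and $\gamma_L=2r=D$. The upper bound in Theorem \ref{thm:main} is thus tight up
to the constant, and for $r=1$ the lower bound is an equality.

Zero marginals are not essential for the upper bound. Let $n=mr$, with all row
sums $r$ and all column sums $1$. Then $L=\sum_{k<l}(I-\tau_{kl})$, and the
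spectral gap of random transpositions \cite{DS81} gives $\gamma_L\ge n$. The test
function $A_{11}$ gives $\gamma_H\le m/2$. So $\gamma_L\ge D\gamma_H$ here too.
\end{example}

\subsection{Edge-switch chain}
The edge-switch chain picks two of the $\rho=\sum_ir_i$ ones at random and
switches them if possible. Its transition matrix is $I-\binom\rho2^{-1}L$, so its
relaxation time is at least $\binom\rho2/\gamma_L$. Theorem \ref{thm:gap}
therefore gives the following.

\begin{corollary}
For all marginals with $|\Omega|\ge2$ (and no forbidden entries),
\[
(1-\lambda_*^c)^{-1}\lesssim\frac{D\,m(m-1)}{\rho(\rho-1)}\,(1-\lambda_*^{edge})^{-1}.
\]
If all row sums equal $d$, then
$(1-\lambda_*^c)^{-1}\lesssim d^{-1}(1-\lambda_*^{edge})^{-1}$, whatever the
column sums are.
\end{corollary}

Carstens and Kleer \cite{CK} asked for a better comparison of these two chains.
For $d$-regular square matrices their factor is $((2d+1)/2d)^2$, where the
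corollary gives $O(1/d)$.

\section{Conclusion}
Without forbidden entries, the largest possible ratio between the relaxation
times of the Curveball and KTV-switch chains has order $r_{\max}/n^2$ for
$r_{\max}\le n/2$. Our proof uses the symmetry between columns of the same type
and the negative correlation of Lemma \ref{lem:neg}. Neither is available for
general forbidden entries, and we leave open whether the linear bound holds for
simple directed graphs. It would also be interesting to find the best constant
in Theorem \ref{thm:gap}, and to compare the mixing times with the same
precision.

\appendix
\section{The heat-bath chain on three counts}\label{app}
We prove Lemma \ref{lem:count}. Put
\[
n_i=\delta_i+2\eta_i+1,\qquad
q_i=n_j+n_k=\delta_j+\delta_k+2(F-\eta_i)\le N,\qquad
\xi_{ik}=\eta_k-P_i'\eta_k.
\]

\begin{proof}[Proof of (a)]
We take $i=1$; the ordering of the $\delta_i$ plays no role here. Fix
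$z_1=\eta_1$, and write $t=F-\eta_1$ and $q=q_1$. On the line $z_2+z_3=t$ we have
$g_2-g_3=qz_2-t(t+\delta_3)$. By \eqref{eq:shift},
$\bar g:=P_1g_2=P_1g_3>0$.

Let $\theta$ be an affine function with slope $-1/(q-1)$. Then
\[
\theta(z_2-1)\,g_2+\big(1-\theta(z_2)\big)\,g_3
\]
has no quadratic term in $z_2$. Choose the intercept of $\theta$ so that it has
no linear term either. By \eqref{eq:shift} its average is $\bar g$, so it equals
$\bar g$ identically. Evaluating at $z_2=t$ and $z_2=0$ gives $\theta(t-1)>0$ and
$\theta(0)<1$. Thus $\theta_{12}=\theta(\eta_2)$ and
$\theta_{13}=1-\theta_{12}$ are positive.

Multiplying the displayed expression by $f$ and averaging gives, by
\eqref{eq:shift},
\[
P_1f(\eta_1)=P_1'\big[\theta_{12}f(\eta+\uu_2)+\theta_{13}f(\eta+\uu_3)\big].
\]
Also $P_1f(\eta_1+1)=P_1'f(\eta+\uu_1)$. Subtracting gives the formula in (a).

From $P_1g_2=P_1g_3$ we get
\[
P_1z_2=\frac{t(t+\delta_3)}q
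=\frac14\Big(q-2\delta_2+\frac{\delta_2^2-\delta_3^2}q\Big).
\]
The last expression with $q-2$ in place of $q$ (and $0/0=0$) equals $P_1'\eta_2$.
Taking $f=z_2$ above shows that $P_1'\theta_{12}=P_1z_2-P_1'\eta_2$. These
formulas and the slope of $\theta$ yield, for general indices,
\begin{equation}\label{eq:theta}
q_iP_i'\theta_{ij}=P_i'n_k=\frac{q_i}2+\frac{\delta_k^2-\delta_j^2}{2(q_i-2)},
\qquad q_i\theta_{ij}=n_k-\frac{q_i-2}{q_i-1}\,\xi_{ik}.
\end{equation}
Since $n_k\le2\nu_k$ and $n_j\ge\delta_j$, we get
$P_i'\theta_{ij}\le2\nu_k/(2\nu_k+\delta_j)\le2\nu_k/\nu_j$.
\end{proof}

\begin{proof}[Proof of (b)]
For a function $\phi$ of $z_j$, part (a) reads
\begin{equation}\label{eq:one}
\nabla P_i\phi=-P_i'[\theta_{ij}\nabla\phi].
\end{equation}
On functions of mean zero, $\|P_iP_j\|^2$ is either zero or an eigenvalue of
$P_iP_j$ with a non-constant eigenfunction $\phi(z_i)$. Apply \eqref{eq:one}
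twice and evaluate at a point where $|\nabla\phi|$ is largest. This gives
\[
\|P_iP_j\|^2\le\max P_i'\big[\theta_{ij}\,P_j'\theta_{ji}\big].
\]
The claims for $\pi_F$ now follow from (a), from $\theta_{ji}\le1$ and from
$\nu_3\ge N/3$. The bound $2\nu_k/(2\nu_k+\delta_j)$ is non-decreasing in $F$, so
the claim for $\pi_{F-1}$ follows as well.
\end{proof}

We need two further facts about $\pi_F$, valid for all non-negative integers
$\delta_i$. First, \eqref{eq:theta} gives
$P_i'n_j\ge(q_i-\delta_k)/2\ge F-\eta_i$. Hence
$P_i'\theta_{ij}\le1-(F-\eta_i)/N$, and likewise
$P_j'\theta_{ji}\le1-(F-\eta_j)/N\le1-\eta_i/N$. The argument for (b) then gives
$\|P_iP_j\|^2\le e^{-F/N}$. Consequently, for any functions $\phi$ and $\chi$,
\begin{equation}\label{eq:angle}
\Var\phi(z_i)\lesssim\frac NF\Var\big(\phi(z_i)+\chi(z_j)\big).
\end{equation}

Second, $3\beta\ge\sum_i\E z_i^2\ge F^2/3$, so
$\E(\delta_i+2z_i)^2\ge4\beta\ge4F^2/9$. We can realize $\pi_F$ by matrices with
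$x_i=z_i$ and $y_i=z_i+\delta_i$. Then $z_i$ is a sum of $F$ entries of one row,
and Lemma \ref{lem:neg} gives $\Var z_i\le F/4$. By Chebyshev's inequality, once
$F$ exceeds an absolute constant,
\begin{equation}\label{eq:typical}
\pi_F\big(\delta_i+2z_i\ge F/3\text{ for all }i\big)\ge1/2.
\end{equation}

\begin{proof}[Proof of (c)]
Let $Sf=\epsilon f$, where $f\ne0$ has mean zero. We must show that
$\nu_1\lesssim N\epsilon$, so we may assume $\epsilon<2$. From
$\sum_iP_if=(2-\epsilon)f$ we see that the functions $b_i=\nabla P_if$ are not
all zero, and that $(1-\epsilon)P_if=P_iP_jf+P_iP_kf$. Put $s_k=b_i+b_j$. By
\eqref{eq:one},
\[
\epsilon b_i=P_i'[\theta_{ij}s_k+\theta_{ik}s_j].
\]
Multiply by $q_ib_i$, average, and sum over $i$. With
$\mathcal D=\sum_k\E'[n_ks_k^2]$, formula \eqref{eq:theta} gives
\begin{equation}\label{eq:eig}
\epsilon\sum_i\E'[q_ib_i^2]=\mathcal D
-\sum_i\sum_{k\ne i}\E'\Big[\frac{q_i-2}{q_i-1}\,b_i\,\xi_{ik}\,s_k\Big].
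\end{equation}
Since $\sum_ks_k^2=\sum_ib_i^2+(\sum_ib_i)^2$, we also have
\begin{equation}\label{eq:nmin}
\mathcal D\ge\E'\Big[\min_kn_k\cdot\sum_ib_i^2\Big]\ge(\delta_1+1)\sum_i\E'b_i^2.
\end{equation}

We first bound the last sum in \eqref{eq:eig}. Evaluated at $\eta$, the rates
satisfy $g_k-g_j=(q_i-2)\xi_{ik}$. So \eqref{eq:shift}, applied to $\pi_{F-1}$,
gives
\[
(q_i-2)P_i'[\xi_{ik}\phi(\eta_k)]=P_i'\big[g_k\,(\phi(\eta_k)-\phi(\eta_k-1))\big].
\]
Take $\phi=\xi_{ik}/n_k=\frac12(1-P_i'n_k/n_k)$. For $\eta_k\ge1$ its increment
is $P_i'n_k/(n_k(n_k-2))$, and $n_k(n_k-2)=4g_k+\delta_k^2-1\ge3g_k$. Thus
$(q_i-2)P_i'[\xi_{ik}^2/n_k]\le\frac13P_i'n_k$, and
\[
\sum_{k\ne i}\Big(\frac{q_i-2}{q_i-1}\Big)^2P_i'\Big[\frac{\xi_{ik}^2}{n_k}\Big]
\le\frac{q_i(q_i-2)}{3(q_i-1)^2}\le\frac13.
\]
By Cauchy--Schwarz and \eqref{eq:nmin}, the last sum in \eqref{eq:eig} is at most
$(2\mathcal D)^{1/2}(\mathcal D/3)^{1/2}\le\frac56\mathcal D$. Hence
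$\epsilon\sum_i\E'[q_ib_i^2]\ge\mathcal D/6>0$. It remains to prove
\begin{equation}\label{eq:last}
\E'[n_kb_i^2]\lesssim\frac N{\nu_1}\,\mathcal D\qquad(i\ne k).
\end{equation}

If $F$ is at most a fixed multiple of $\delta_1+1$, this follows from
\eqref{eq:nmin}. So assume that $F$ is large and $\nu_1\le2F$. Let $\pi^*$ be the
law proportional to $(\eta_k+\delta_k)\pi_{F-1}(\eta)$. It belongs to the same
family of laws. If $\delta_k\ge1$, it has total $F-1$ and $\delta_k$ is lowered
by one. If $\delta_k=0$, then after shifting $\eta_k$ down by one it has total
$F-2$ and $\delta_k$ is replaced by $1$.

So \eqref{eq:angle} and \eqref{eq:typical} apply to $\pi^*$. In particular, the
event $\mathcal B=\{\min_ln_l\ge F/4\}$ has $\pi^*$-probability at least $1/2$.
By \eqref{eq:event} and \eqref{eq:angle},
\[
\E_{\pi^*}b_i^2\lesssim\frac NF\,\E_{\pi^*}s_k^2+\E_{\pi^*}[b_i^21_{\mathcal B}].
\]
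Multiply by $\E'[\eta_k+\delta_k]$, and use $\eta_k+\delta_k\le n_k\le N$ and
\eqref{eq:nmin}. This gives
$\E'[(\eta_k+\delta_k)b_i^2]\lesssim\frac NF\mathcal D$. Since
$n_k\le2(\eta_k+\delta_k)+1$ and $\E'b_i^2\le\mathcal D$, we obtain
\eqref{eq:last}.
\end{proof}

\end{document}
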